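# On wavelet estimates that are time changes of the true function: derivatives and related linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous function $f$ supported in $[0,1]$ is observed through its integral of order $\gamma\ge0$ in white noise of level $n^{-1/2}$. We construct an estimator which, with probability at least $1-n^{-\lambda}$, equals $f\circ\tau$ for some nondecreasing map $\tau$, possibly with jumps. Every value shown by such an estimate is taken by $f$, in the same order. Among estimators with this guarantee, the minimax integrated squared risk at smoothness $\alpha$ is of exact order $(\log n/n)^\nu$, where $\nu=\min\{2\alpha/(1+2\alpha+2\gamma),\,5/(5+2\gamma)\}$. This holds for Besov classes with $p>1$ and $\alpha>1/p$ in the dense zone, with $q\le p$ when the two exponents coincide. Our estimator attains the rate adaptively, up to the regularity of its wavelet. For a first derivative, the guarantee thus costs a logarithmic factor up to smoothness $15/4$ and a power of $n$ beyond it. For $\gamma>0$ we also find the exact asymptotic risk at each sufficiently smooth $f$ with finitely many turning points, all nondegenerate.

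*MSC:* primary 62G05; secondary 62G20

*Keywords:* Denoising; Derivative; Linear inverse problems; Time change; Wavelets

## 1. Introduction

In a linear inverse problem, the function of interest is seen only after it has been smoothed and contaminated by noise. We consider the model

$$\mathrm dY(t)=(Kf)(t)\,\mathrm dt+n^{-1/2}\,\mathrm dW(t),\qquad t\in\mathbb R,\tag{1}$$

where $W$ is a Brownian motion and $K$ is integration of order $\gamma\ge0$. The function $f$ belongs to the set $\mathcal C$ of continuous functions on $\mathbb R$ that vanish outside $(0,1)$. The case $\gamma=0$ is direct observation, and $\gamma=1$ is estimation of a derivative. The risk is $E\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $L_2[0,1]$.

Wavelet methods for this problem were introduced by Donoho (1995a) and Abramovich and Silverman (1998). Cai (2002) showed that block thresholding attains the minimax rate $n^{-2\alpha/(1+2\alpha+2\gamma)}$ adaptively over Besov classes with $p\ge2$. Johnstone and Paul (2014) obtained exact adaptive rates for sparser classes. Cai also proved a denoising property in his Theorem 3: when $f\equiv0$, every block is discarded, except on an event of polynomially small probability.

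That property concerns a single function. What should it mean for an estimate to contain no noise when $f$ is not zero? Consider the growth studies that motivate derivative estimation (Gasser et al., 1984). An estimated velocity might fall to 5 cm a year, rise to 9 and fall to 1. One would like to conclude that the child really did grow at these three speeds, in this order, even if the dates are inexact. Requiring this of every finite list of values amounts to requiring

$$\hat f=f\circ\tau\quad\text{for some nondecreasing }\tau:[0,1]\to[0,1].\tag{2}$$

All the error is then in the timing. When $f\equiv0$, (2) says that $\hat f\equiv0$. We ask whether (2) can be guaranteed with high probability for every $f\in\mathcal C$, and at what cost in risk.

We have not found this question in the literature, but several related guarantees are known. Soft thresholding does not increase Besov sequence norms, with high probability (Donoho, 1995b). Lower confidence bounds for the number of modes go back to Donoho (1988); see also Bauer et al. (2017). Multiscale tests certify intervals of increase and decrease, both for direct data (Dümbgen and Spokoiny, 2001) and in deconvolution (Schmidt-Hieber et al., 2013). Multiscale segmentation controls the number of jumps (Frick et al., 2014) and is nearly minimax up to smoothness one (Li et al., 2019).

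The closest work is that of Davies and Kovac (2001) and Davies et al. (2009), who seek the fewest local extremes compatible with the data. From their taut string we take the idea of flattening extremes inside a tube. From multiscale testing we take the use of local averages as evidence. Here one curve must respect all levels and their order at once, and must also be accurate for smooth functions observed indirectly.

Section 2 gives the definitions and Section 3 the estimator. In Section 4 we show that, over a range of Besov classes, the best rate compatible with (2) at confidence $1-n^{-\lambda}$ is $(\log n/n)^\nu$, where

$$\nu=\min\left\{\frac{2\alpha}{1+2\alpha+2\gamma},\ \frac5{5+2\gamma}\right\}.\tag{3}$$

The logarithm that block thresholding removes is therefore necessary for (2). Moreover, when $\gamma>0$ the rate stops improving at the smoothness

$$\alpha_*=\frac52+\frac5{4\gamma}.$$

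We put $\alpha_*=\infty$ when $\gamma=0$. Section 5 shows that this saturation occurs at each fixed smooth function with finitely many turning points, all nondegenerate, and gives the exact constant. Section 6 discusses limitations. The proofs are in Section 7.

## 2. Vaguelets and time changes

### 2.1. The operator

For $\gamma>0$ let $(Kf)(t)=\Gamma(\gamma)^{-1}\int_{-\infty}^t(t-x)^{\gamma-1}f(x)\,\mathrm dx$, and for $\gamma=0$ let $K$ be the identity. Put

$$\beta=\gamma+\tfrac12,\qquad m=\lceil\gamma\rceil,\qquad |\kappa|_s^2=\frac1{2\pi}\int|\xi|^{2s}|\mathcal F\kappa(\xi)|^2\,\mathrm d\xi,$$

where $\mathcal F$ is the Fourier transform.

We use two standard facts of fractional calculus (Samko et al., 1993). First, if $\kappa\in C^m$ has compact support, its right-sided derivative $D_-^\gamma\kappa$ has $L_2(\mathbb R)$ norm $|\kappa|_\gamma$ and satisfies $\langle Kf,D_-^\gamma\kappa\rangle=\langle f,\kappa\rangle$. Hence

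$$X(\kappa):=\int D_-^\gamma\kappa\,\mathrm dY\sim N\big(\langle f,\kappa\rangle,\ n^{-1}|\kappa|_\gamma^2\big).\tag{4}$$

When $\kappa$ is a wavelet, $D_-^\gamma\kappa$ is a multiple of the corresponding vaguelet of Donoho (1995a). Second,

$$\|Kv\|_{L_2(\mathbb R)}=|v|_{-\gamma}\qquad\text{for }v\in\mathcal V:=\{\zeta^{(m)}:\zeta\in C_c^\infty(\mathbb R)\}.\tag{5}$$

Fix an integer $r\ge3$ with $r>\beta$. Let $\{\psi_{j,k}:j\ge-1,\ k\in\mathbb Z\}$ be an orthonormal basis of compactly supported $C^r$ wavelets with vanishing moments up to order $r$. Level $-1$ consists of the father wavelets. We use only the $n_j\asymp2^j$ indices at level $j$ whose supports meet $(0,1)$, and write $d_{j,k}=\langle f,\psi_{j,k}\rangle$.

The class $B^\alpha_{p,q}(M)$ consists of the $f\in\mathcal C$ for which the sequence $2^{j(\alpha+1/2-1/p)}\|d_{j\cdot}\|_p$ has $\ell_q$ norm at most $M$. For $0<\alpha<r$ this norm is equivalent to the Besov function norm (Meyer, 1992).

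### 2.2. Faithful estimators

For a function $u$ on $[0,1]$, write $u\preceq f$ if $u=f\circ\tau$ for some nondecreasing $\tau:[0,1]\to[0,1]$. The map $\tau$ may pause and jump. By Tychonoff's theorem and the continuity of $f$, this holds exactly when every finite sequence of values read from $u$, from left to right, also occurs in $f$ in that order.

**Definition.** An estimator $\hat f$, possibly randomized, is *$\eta$-faithful* if for every $f\in\mathcal C$ the relation $\hat f\preceq f$ holds on an event of $P_f$-probability at least $1-\eta$.

On that one event, $\hat f$ crosses no level more often than $f$ does. It has no more monotone pieces than $f$ and no larger total variation. Its range lies in that of $f$, so it is nonnegative whenever $f$ is.

We say that $u$ *runs from $y$ to $y'$* on an interval $J$ if $u=y+(y'-y)\mu$ there, for some nondecreasing $\mu:J\to[0,1]$.

## 3. The thresholding and hysteresis approach

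### 3.1. The play operator

Let $L<U$ be continuous functions on $[0,1]$. The play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989) produces a path $u$ between $L$ and $U$ which moves only when a boundary pushes it.

Let $u(0)$ be the point of $[L(0),U(0)]$ nearest to zero. Then alternate between two phases, beginning with a rising one.

- In a rising phase begun at $s$, put $u(x)=\max\{u(s),\max_{[s,x]}L\}$ until $u$ first meets $U$.
- In a falling phase begun at $s$, put $u(x)=\min_{[s,x]}U$ until $u$ first meets $L$.

Each completed phase after the first contains points $x',x''$ with $L(x')=U(x'')$. By uniform continuity there are finitely many phases. Thus $u$ is continuous and piecewise monotone. It increases only where $u=L$ and decreases only where $u=U$.

### 3.2. The estimation procedure

Fix $\lambda>0$ and put $\lambda'=\lambda+2\gamma+2$. For $n\ge2$ define

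$$\sigma_j=n^{-1/2}|\psi_{j,0}|_\gamma\asymp n^{-1/2}2^{j\gamma},\qquad T_j^2=2\log n_j+2\lambda'\log(2^{j+2}n).$$

Fix a probability density $\chi\in C_c^\infty(0,1)$, and let $\chi_I$ be this density rescaled to an interval $I$. We show in Section 7.1 that there is $C_0\ge1$, depending only on the wavelet, $\chi$, $\gamma$ and $\lambda$, such that

$$\sum_{j,k}2\sigma_jT_j|\langle\psi_{j,k},\chi_I\rangle|\le\omega(|I|)\quad\text{for }|I|\le1,\qquad \omega(t):=C_0\,t^{-\beta}\sqrt{\frac{\log(n/t)}n}.\tag{6}$$

For a continuous function $g$ and a compact interval $J$, let

$$\Delta(g;J)=\min\Big\{\max_{s\le s'}\,[g(s)-g(s')],\ \max_{s\le s'}\,[g(s')-g(s)]\Big\},\qquad s,s'\in J.$$

This is the smaller of the largest fall and the largest rise of $g$ on $J$. It vanishes exactly when $g$ is monotone there.

The estimator is computed in three steps.

1. Form the soft thresholding estimate
$$\tilde f=\sum_{j,k}\tilde d_{j,k}\psi_{j,k},\qquad \tilde d_{j,k}=\operatorname{sgn}(X(\psi_{j,k}))\,\big(|X(\psi_{j,k})|-\sigma_jT_j\big)_+.\tag{7}$$
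2. For $x\in[0,1]$, find the largest window on which $\tilde f$ is monotone to within the noise:
$$\rho(x)=\max\{t\in(0,1]:\Delta(\tilde f;[x-t,x+t])\le\omega(t)\}.\tag{8}$$
3. Put $w(x)=2\omega(\rho(x))$. Let $\hat f_n$ be the output of the play operator with $L=\tilde f-w$ and $U=\tilde f+w$.

**Remark 1.** Since $\max_k|d_{j,k}|=O(2^{-j/2})$, the Borel–Cantelli lemma shows that the sum in (7) is almost surely finite. The quantity $\Delta$ increases with the interval and $\omega$ decreases, so $\rho$ is positive and 1-Lipschitz. Hence $w$ is continuous and Step 3 is well defined.

**Remark 2.** The tube is not a confidence band for $f$. Where $\tilde f$ is monotone over a stretch of fixed length, the width is of order $\sqrt{\log n/n}$, which is typically far below the pointwise error of $\tilde f$. On such a stretch an error in value can be absorbed as an error in time.

## 4. Asymptotic results

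The guarantee holds in finite samples and requires no smoothness.

**Theorem 1.** *For every $n\ge2$, the estimator $\hat f_n$ is $(n^{-\lambda}/2)$-faithful.*

For the risk we consider the parameters

$$\begin{gathered}1<p\le\infty,\qquad 1\le q\le\infty,\qquad \max\{1/p,\ (1/p-1/2)(1+2\gamma)\}<\alpha<r,\\ \text{with } q\le p\text{ if }\alpha=\alpha_*.\end{gathered}\tag{9}$$

These include all Hölder classes with $0<\alpha<r$ and all $L_2$-Sobolev classes with $1/2<\alpha<r$.

**Theorem 2.** *Under (9), for every $M>0$ and with $\nu$ as in (3),*

$$\sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f_n-f\|^2\le C(\log n/n)^\nu.$$

The next result shows that the logarithm is needed even at a low confidence level.

**Theorem 3.** *Let $0<\eta<1$, $0<\alpha<r$, $1\le p,q\le\infty$ and $M>0$. There is $c>0$ such that, for all large $n$, every $\eta$-faithful estimator satisfies*

$$\sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f-f\|^2\ge c(\log n/n)^{2\alpha/(1+2\alpha+2\gamma)}.$$

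In particular, no estimator with the risk bound in Theorem 1 of Cai (2002) can be faithful at any fixed level.

Each Besov class contains a small multiple of a smooth unimodal bump with a nondegenerate maximum. For $\gamma>0$, Theorem 4 below applies to that function and supplies the second exponent in (3). We obtain the following.

**Corollary 1.** *Under (9), with the infimum taken over all $n^{-\lambda}$-faithful estimators,*

$$\inf_{\hat f}\sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f-f\|^2\asymp(\log n/n)^\nu.$$

*The estimator $\hat f_n$ attains this rate without knowledge of $\alpha$, $p$, $q$ or $M$.*

## 5. Estimating a derivative

In this section $\gamma>0$, so that $f$ is a derivative, possibly fractional, of the observed signal.

### 5.1. The risk at a fixed function

Let $\mathcal M$ be the set of $f\in\mathcal C\cap C^2(\mathbb R)$ with the following property. There are points $0=x_0<x_1<\dots<x_N<x_{N+1}=1$, with $N\ge1$, such that $f$ is monotone between consecutive points and $f'(x_i)=0\ne f''(x_i)$ for $1\le i\le N$. Put $c_i=|f''(x_i)|/2$. Define

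$$D=\sup\left\{\frac{\int(1-x^2)\kappa(x)\,\mathrm dx}{|\kappa|_\gamma}:\ \kappa\in C_c^\infty(\mathbb R)\text{ a probability density}\right\}.\tag{10}$$

This constant is positive and finite by Lemma 5. Finally, let

$$R_n(f)=\frac{16}{15}\left(\frac{2\lambda\log n}{D^2n}\right)^{5/(5+2\gamma)}\sum_{i=1}^Nc_i^{4\gamma/(5+2\gamma)}.$$

Equivalently,

$$R_n(f)=\frac{16}{15}\sum_{i=1}^Nc_i^2\delta_i^5,\qquad\text{where}\quad Dc_i\delta_i^{\beta+2}=\sqrt{2\lambda\log n/n}.\tag{11}$$

To first order, this is the loss from flattening the $i$th extreme of $f$ over a width $2\delta_i$, for every $i$.

**Theorem 4.** *Let $\gamma>0$ and $f\in\mathcal M$. Every sequence of $n^{-\lambda}$-faithful estimators satisfies*

$$E_f\|\hat f-f\|^2\ge(1+o(1))R_n(f).$$

*For fixed $0<\eta<1$, every sequence of $\eta$-faithful estimators has risk at $f$ at least $cn^{-5/(5+2\gamma)}$ for large $n$, where $c=c(f,\eta,\gamma)>0$.*

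No supremum appears here. The bound holds even for a faithful estimator designed with this particular $f$ in mind.

### 5.2. A sharp estimator

To attain the constant, we spend a vanishing share of the information on locating the extremes. Let $n\ge8$ and let $W'$ be an independent Brownian motion. The processes

$$Y'=Y+(\log n/n)^{1/2}W',\qquad Y''=Y-(n\log n)^{-1/2}W'$$

are independent. They follow (1) with $n$ replaced by $n'=n/(1+\log n)$ and $n''=n/(1+1/\log n)$, respectively.

By (10) we can choose probability densities $\kappa_n\in C_c^\infty$, supported in $[-\log n,\log n]$, such that

$$\int x^2\kappa_n(x)\,\mathrm dx+D|\kappa_n|_\gamma\to1.\tag{12}$$

1. Compute the estimate (7) from $Y'$, with $n'$ in place of $n$, and call it $\check f$. Let $\hat x_1<\dots<\hat x_{\hat N}$ be the finitely many points of $[0,1]$ at which $\check f'=0$ and $|\check f''|\ge1/\log n$. Put $e_i=-\operatorname{sgn}\check f''(\hat x_i)$. Define $\hat\delta_i$ by (11), with $|\check f''(\hat x_i)|/2$ in place of $c_i$.
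2. Let $\kappa_{n,i}(x)=\hat\delta_i^{-1}\kappa_n((x-\hat x_i)/\hat\delta_i)$. With $X''$ computed from $Y''$ as in (4), put
$$y_i=X''(\kappa_{n,i})-e_i|\kappa_{n,i}|_\gamma\sqrt{2\log(2\hat Nn^\lambda)/n''}.\tag{13}$$
Also put $\hat x_0=0$, $\hat x_{\hat N+1}=1$ and $y_0=y_{\hat N+1}=0$.
3. Check that $\hat N\ge1$, that the intervals $\hat x_i\pm\hat\delta_i\log n$ are disjoint, and that $e_i(y_i-y_{i-1})\ge0$ for $1\le i\le\hat N$. If a check fails, set $\hat f_n^\sharp=\hat f_n$.
4. Otherwise let $\mathcal U$ be the set of functions that run from $y_{i-1}$ to $y_i$ between $\hat x_{i-1}$ and $\hat x_i$, for $1\le i\le\hat N+1$. This set is closed and convex in $L_2[0,1]$. Project $\tilde f$ on $\mathcal U$, and let $\hat f_n^\sharp$ be whichever of this projection and $\hat f_n$ is closer to $\tilde f$.

**Theorem 5.** *Let $\gamma>0$ and $r>\alpha_*$. The estimator $\hat f_n^\sharp$ is $n^{-\lambda}$-faithful and satisfies the bound of Theorem 2. For every $f\in\mathcal M$ that is Hölder smooth on $\mathbb R$ of some order greater than $\alpha_*$,*

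$$E_f\|\hat f_n^\sharp-f\|^2=(1+o(1))R_n(f).$$

For the first derivative the constant is explicit. Let $V(x)=x-x^3/3$ for $|x|\le\sqrt3$ and $V(x)=0$ otherwise. Then $V'\ge1-x^2$ almost everywhere, so for $\kappa\ge0$,

$$\int(1-x^2)\kappa\le-\int V\kappa'\le\|V\|_{L_2(\mathbb R)}\,|\kappa|_1.$$

Equality holds for the biweight kernel $\kappa\propto(3-x^2)_+^2$, which can be approximated by smooth densities. Hence $D^2=\int V^2=16\sqrt3/35$. Thus for $\gamma=1$ we have $\alpha_*=15/4$ and

$$R_n(f)=\frac{16}{15}\left(\frac{35\lambda\log n}{8\sqrt3\,n}\right)^{5/7}\sum_{i=1}^N\left|\frac{f''(x_i)}2\right|^{4/7}.$$

## 6. Concluding remarks

The two costs of faithfulness have different causes. The logarithm arises because an irregular sequence of peaks cannot be shifted along itself, so that many peaks must be certified individually. The saturation arises because, without a smoothness assumption, the height of a peak can only be certified by a nonnegative kernel. For $\gamma=0$ this costs order $\log n/n$ per peak. For $\gamma>0$ the cost is larger by a power of $n$.

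The support condition supplies one known value of $f$, namely zero. Some such condition is needed, since otherwise (2) would require an unknown constant function to be recovered exactly.

We have not determined the exact rate for $p=1$, or for $\alpha=\alpha_*$ with $q>p$. For fixed $\eta$ and $\alpha>\alpha_*$, our upper and lower bounds differ by a logarithmic factor. The constant $C_0$ was chosen for the proof, and we make no claim about numerical performance.

## 7. Proofs

Put $\varepsilon=(\log n/n)^{1/2}$. The letters $C$ and $c$ denote positive constants that do not depend on $n$. In Section 7.2 they are uniform over the Besov class.

### 7.1. Proof of Theorem 1

**Lemma 1.** *Let $f\in\mathcal C$ and $y_0=0$. Suppose that real numbers $y_1,\dots,y_N$ and $t_1\le\dots\le t_N$ satisfy*

$$(y_i-y_{i-1})(f(t_i)-y_i)\ge0,\qquad 1\le i\le N.$$

*If $[0,1]$ is divided into consecutive intervals $J_1,\dots,J_N$ and $u$ runs from $y_{i-1}$ to $y_i$ on $J_i$, then $u\preceq f$.*

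*Proof.* Put $t_0'=\min(0,t_1)$, so that $f(t_0')=y_0$. By induction and the intermediate value theorem, there are $t_i'\in[t_{i-1}',t_i]$ with $f(t_i')=y_i$. For $x\in J_i$, let $\tau(x)$ be the first $t\ge t_{i-1}'$ at which $f(t)=u(x)$. By the same theorem, $\tau(x)\le t_i'$ and $\tau$ is nondecreasing on $J_i$. Replacing $\tau(x)$ by the nearest point of $[0,1]$ does not change $f\circ\tau$. □

We next verify (6). Let $|I|=t\le1$. If $2^jt\le1$, a bounded number of the products $\langle\psi_{j,k},\chi_I\rangle$ are nonzero, and each is $O(2^{j/2})$. If $2^jt>1$, there are $O(2^jt)$ nonzero products, and the vanishing moments make each $O(2^{-j(r+1/2)}t^{-r-1})$. The sum in (6) is therefore at most

$$Cn^{-1/2}\sum_j2^{j\beta}\sqrt{\log(2^{j+2}n)}\,\min\{1,(2^jt)^{-r}\}.$$

Since $0<\beta<r$, this gives (6).

Let $z_{j,k}=(X(\psi_{j,k})-d_{j,k})/\sigma_j$, and let $\Omega$ be the event that $|z_{j,k}|\le T_j$ for all $j,k$. The bound $P(|z|>T)\le e^{-T^2/2}$ gives

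$$P(\Omega^c)\le\sum_{j\ge-1}(2^{j+2}n)^{-\lambda'}\le n^{-\lambda'}/3.$$

On $\Omega$, as in Donoho (1995b),

$$|\tilde d_{j,k}|\le|d_{j,k}|,\qquad|\tilde d_{j,k}-d_{j,k}|\le\min\{|d_{j,k}|,\,2\sigma_jT_j\}.\tag{14}$$

By (6) it follows that $|\langle\tilde f-f,\chi_I\rangle|\le\omega(|I|)$ whenever $|I|\le1$. We work on $\Omega$ from now on.

Fix $x\in[0,1]$ and put $t=\rho(x)$. By (8), either every fall or every rise of $\tilde f$ on $[x-t,x+t]$ is at most $\omega(t)$. Hence one of $[x-t,x]$ and $[x,x+t]$, which we call $I^+(x)$, satisfies

$$\tilde f\ge\tilde f(x)-\omega(t)>L(x)\quad\text{on }I^+(x).$$

Then $\langle f,\chi_{I^+(x)}\rangle\ge\tilde f(x)-2\omega(t)=L(x)$, so $f\ge L(x)$ at some point of $I^+(x)$. In the same way, the other half $I^-(x)$ has $\tilde f<U(x)$ throughout and $f\le U(x)$ at some point.

Let $u=\hat f_n$. If $u\equiv0$, take $\tau\equiv0$. Otherwise regard the path as starting at $y_0=0$ just before time $0$, and divide it into its alternating monotone runs. Let $y_i$ be the final value of the $i$th run, and let $x_i$ be the first time in that run at which this value is reached.

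If the run rises, then $y_i=L(x_i)$, and we put $I_i=I^+(x_i)$. If it falls, then $y_i=U(x_i)$, and we put $I_i=I^-(x_i)$. In both cases some $t_i\in I_i$ satisfies $(y_i-y_{i-1})(f(t_i)-y_i)\ge0$.

It remains to check the order of the $t_i$. If run $i$ rises, then $\tilde f>y_i$ on $I_i$ and $\tilde f<y_{i+1}<y_i$ on $I_{i+1}$. These intervals are therefore disjoint, and the same holds if run $i$ falls. They contain the points $x_i<x_{i+1}$, so $t_i<t_{i+1}$. Lemma 1 now gives $\hat f_n\preceq f$. □

### 7.2. Proof of Theorem 2

Let $\mathcal D_j$, $j\ge0$, be the half-open dyadic intervals of length $2^{-j}$. Let $Q^*$ be the closed interval with the same center as $Q$ and three times its length. Each point lies in at most four of the $Q^*$ at one level.

In this section, functions are supported in a fixed bounded interval. For such a function $G$ and an integer $d\ge1$, put

$$A_Q=\sup_{Q^*}|G|,\qquad E_Q=\min_{\deg P\le d}\,\sup_{Q^*}|G-P|.$$

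We use the description of Besov spaces by local polynomial approximation (Triebel, 1992, Section 3.5.1): if $1/p<b<d+1$, then

$$\Big\|\Big(2^{j(b-1/p)}\big\|(E_Q)_{Q\in\mathcal D_j}\big\|_{\ell_p}\Big)_{j\ge0}\Big\|_{\ell_q}\le C\|G\|_{B^b_{p,q}}.\tag{15}$$

Only $O(2^j)$ terms at level $j$ are nonzero. For $G$ of bounded norm, Hölder's inequality therefore gives

$$\sum_{Q\in\mathcal D_j}E_Q^s\le C2^{j(1-bs)}\qquad\text{for finite }0<s\le p.\tag{16}$$

The next lemma limits the size of a smooth function near its zeros. For Hölder classes, part (b) is a form of the known regularity of roots of smooth functions; see Ghisi and Gobbino (2013).

**Lemma 2.** *Let $1\le p\le\infty$ and $b>1/p$. Let $\mathcal Z_j$ be the set of $Q\in\mathcal D_j$ such that $G$ has a zero in $Q^*$.*

*(a) If $\|G\|_{B^b_{p,\infty}}\le M$, and $s\in(0,p]$ is finite with $s(b-1)<1$, then $\sum_{Q\in\mathcal Z_j}A_Q^s\le C2^{j(1-bs)}$.*

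*(b) If $\|G\|_{B^b_{p,p}}\le M$, then $\sum_J\sup_J|G|^{1/b}\le C$, where $J$ ranges over the components of $\{G\ne0\}$.*

*Proof.* Take $d=\lceil b\rceil$ and let $P$ attain $E_Q$. Then $|P|\le2A_Q$ on $Q^*$. By Markov's inequality for polynomials, if $x,z\in Q^*$ and $G(z)=0$, then

$$|G(x)|\le2E_Q+2d^2A_Q|x-z|/|Q|.\tag{17}$$

Let $Q\in\mathcal D_j$, and let $Q'\subset Q$ belong to $\mathcal Z_{j+l}$. Then $Q'^*\subset Q^*$, so $Q\in\mathcal Z_j$ and $A_{Q'}\le2E_Q+6d^22^{-l}A_Q$.

Suppose that $A_{Q'}>2E_Q$. Then $|P|>E_Q$ somewhere on $Q'^*$, while $|P|\le E_Q$ at a zero of $G$. So $P$ is not constant, and $Q'^*$ contains one of the at most $2d$ solutions of $|P|=E_Q$. At most $8d$ intervals $Q'$ can do so. Consequently

$$\sum_{Q'\in\mathcal Z_{j+l},\,Q'\subset Q}A_{Q'}^s\le C_12^{-ls}A_Q^s+C_12^lE_Q^s,\tag{18}$$

where $C_1$ depends only on $d$ and $s$.

(a) Put $S_j=2^{j(bs-1)}\sum_{\mathcal Z_j}A_Q^s$. Choose $l$ with $C_12^{l(bs-1-s)}\le1/2$. By (16) and (18), $S_{j+l}\le S_j/2+C$. The first $l$ terms are bounded because $G$ is bounded. Hence all the terms are bounded.

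(b) Put $s=1/b<p$ and choose $l$ with $C_12^{-ls}\le1/2$. Call $Q\in\mathcal Z_j$ *porous* if $Q^*$ contains an open interval of length $|Q|/(4d^2)$ free of zeros of $G$. If $Q\in\mathcal Z_j$ is not porous, (17) gives $A_Q\le4E_Q$.

Let $\mathcal P$ be the set of dyadic intervals having a porous descendant exactly $l$ levels below. Let $\Sigma_k$ be the sum of $A_Q^s$ over porous intervals of level at most $k$. Summing (18) over the members of $\mathcal P$ of level at most $k-l$ gives

$$\Sigma_k\le C+\tfrac12\Sigma_k+C\sum_{Q\in\mathcal P}E_Q^s.$$

For $Q\in\mathcal P$, the interval $Q^*$ contains both a zero and a zero-free interval of length $c|Q|$. On the middle third of the latter, the distance to the zero set is between $c|Q|/3$ and $3|Q|$. These middle thirds therefore have bounded overlap as $Q$ ranges over $\mathcal P$. They lie in the support of $G$, so $\sum_{\mathcal P}|Q|\le C$. By Hölder's inequality and (15),

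$$\sum_{\mathcal P}E_Q^s=\sum_{\mathcal P}|Q|\,(|Q|^{-b}E_Q)^s\le\Big(\sum_{\mathcal P}|Q|\Big)^{1-s/p}\Big(\sum_Q|Q|^{1-bp}E_Q^p\Big)^{s/p}\le C,$$

with the usual change for $p=\infty$. Thus $\sup_k\Sigma_k\le C$.

If a component $J$ has $2^{-j-1}<|J|\le2^{-j}$, assign it to the $Q\in\mathcal D_j$ containing its left endpoint. Then $J\subset Q^*$ and $Q$ is porous. At most two components are assigned to each $Q$. The number of components longer than one is bounded, and (b) follows. □

Put $h=\varepsilon^{1/(\alpha+\beta)}$ and $p_0=2\beta/(\alpha+\beta)<2$. Condition (9) gives $p>p_0$. For every $s>p_0$, summing two geometric series gives

$$\varepsilon^2\sum_j2^{2\beta j}\min\{1,(2^jh)^{-s(\alpha+\beta)}\}\le C\varepsilon^2h^{-2\beta}=Ch^{2\alpha}\le C\varepsilon^{2\nu}.\tag{19}$$

**Lemma 3.** *Assume (9) and $\|g\|_{B^\alpha_{p,q}}\le M$. Let $N_j$ be the number of $Q\in\mathcal D_j$ with $\Delta(g;Q^*)>\varepsilon2^{j\beta}$. Then*

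$$\varepsilon^2\sum_{j\ge0}2^{2\gamma j}N_j\le C\varepsilon^{2\nu}.$$

*Proof. The case $\alpha<\alpha_*$.* This inequality is equivalent to $p_0(\alpha-2)<1$. Choose $s\in(p_0,p)$ with $s(\alpha-2)<1$. We claim that

$$\sum_{Q\in\mathcal D_j}\Delta(g;Q^*)^s\le C2^{j(1-\alpha s)}.$$

If $\alpha<2$, take $G=g$ and $d=1$. Linear functions are monotone, so $\Delta(g;Q^*)\le2E_Q$, and (16) proves the claim.

If $\alpha\ge2$, take $G=g'$ and $b=\alpha-1>1/p$. Then $\Delta(g;Q^*)$ vanishes unless $Q\in\mathcal Z_j$, and it is always at most $3\cdot2^{-j}A_Q$. Lemma 2(a) proves the claim.

It follows that $N_j\le C2^j\min\{1,(2^jh)^{-s(\alpha+\beta)}\}$, and (19) applies.

*The case $\alpha\ge\alpha_*$.* Here $\gamma>0$. Put

$$s=\frac{2\gamma}{\beta+2}=\frac1{\alpha_*-2}.$$

We first check that $g$ has bounded norm in $B^{\alpha_*}_{p',p'}$ for some $p'>\max(s,1)$.

- If $\alpha=\alpha_*$, then $p_0=s$ and $q\le p$, so take $p'=p$.
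- If $\alpha>\alpha_*$ and $p>s$, again take $p'=p$.
- If $\alpha>\alpha_*$ and $p\le s$, then $p>p_0$ gives $\alpha-1/p>2\gamma/p-\beta\ge2=\alpha_*-1/s$. The Besov embedding theorem then applies with $p'$ slightly larger than $s$.

For a component $J$ of $\{g''\ne0\}$ put $a_J=\sup_J|g''|$. Lemma 2(b) gives $\sum_Ja_J^s\le C$.

If $Q$ is counted in $N_j$, then $g'$ has a zero in $Q^*$, so $\Delta(g;Q^*)\le9\cdot4^{-j}\sup_{Q^*}|g''|$. Hence $Q^*$ meets a component $J$ with $2^{j(\beta+2)}<9a_J/\varepsilon$. Either $Q^*$ contains an endpoint of $J$, or it lies in $J$ and contains the only zero of $g'$ there. Each $J$ thus accounts for at most twelve intervals at each level. Summing over $j$ first,

$$\varepsilon^2\sum_j2^{2\gamma j}N_j\le C\varepsilon^2\sum_J(a_J/\varepsilon)^s\le C\varepsilon^{2-s}=C\varepsilon^{10/(5+2\gamma)}.\qquad\square$$

We now prove the theorem, beginning on $\Omega$. Put $s=\min(p,2)$, so that $\sum_k|d_{j,k}|^s\le C2^{j(1-s(\alpha+1/2))}$. For $2^j\le n$, (14) gives

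$$\sum_k(\tilde d_{j,k}-d_{j,k})^2\le C\sum_k\min\{d_{j,k}^2,\varepsilon^22^{2\gamma j}\}\le C\varepsilon^22^{2\beta j}\min\{1,(2^jh)^{-s(\alpha+\beta)}\}.$$

Since $\alpha>1/p$, the remaining levels contribute at most $C(n^{-1}+n^{-2\alpha})$. By (19), $\|\tilde f-f\|^2\le Ch^{2\alpha}$.

By (14), $\tilde f$ has bounded Besov norm and is therefore bounded. Thus $\rho\ge c/n$ and $w\le C\varepsilon\rho^{-\beta}$. If $x\in Q\in\mathcal D_j$ and $2^{-j-1}\le\rho(x)<2^{-j}$, then $\Delta(\tilde f;Q^*)>\omega(2^{-j})\ge\varepsilon2^{j\beta}$. With $N_j$ defined for $g=\tilde f$, this gives

$$\int_0^1w^2\le C\varepsilon^2\Big(1+\sum_j2^{2\gamma j}N_j\Big).$$

Since $|\hat f_n-\tilde f|\le w$, Lemma 3 shows that on $\Omega$

$$\|\tilde f-f\|^2\le C\varepsilon^{2\alpha/(\alpha+\beta)},\qquad\|\hat f_n-\tilde f\|^2\le C\varepsilon^{2\nu}.\tag{20}$$

To handle $\Omega^c$, note that $|\hat f_n|\le\|\tilde f\|_\infty$ always. Also $|\tilde d_{j,k}|\le|d_{j,k}|+\sigma_j(|z_{j,k}|-T_j)_+$, so

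$$\|\tilde f\|_\infty\le C+C\sum_j2^{j/2}\sigma_j\max_k(|z_{j,k}|-T_j)_+.$$

We have $E(|z|-T)_+^2\le2e^{-T^2/2}$ and $\lambda'>2\beta$. By Minkowski's inequality, the last sum has second moment $O(n^{-\lambda'})$. Therefore

$$E\big[(\|\tilde f-f\|^2+\|\hat f_n-\tilde f\|^2)1_{\Omega^c}\big]\le Cn^{-2}.\tag{21}$$

The theorem follows from (20) and (21). □

### 7.3. Proof of Theorem 3

A row of equal peaks would not give the logarithm, because an estimator could omit a few peaks and let $\tau$ shift the others. We need a row that cannot be shifted. The first step of the next lemma is the self-matching property of random strings, used by Haeupler and Shahrasbi (2017) for codes that correct deletions.

Let $A=5^{16}$. Given heights $H_1,\dots,H_N\in\{1,\dots,A\}$ and $G\subset\{1,\dots,N\}$, call a map $\pi:G\to\{1,\dots,N\}$ *admissible* if it is strictly increasing and $H_{\pi(i)}\ge H_i$ for all $i\in G$.

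**Lemma 4.** *For every $N$ the heights can be chosen so that the following holds. Whenever $|G|\ge N-N/(16A)$, there is $G_0\subset G$ with $|G_0|\ge N/2$ on which every admissible map is the identity.*

*Proof.* Draw the heights independently and uniformly. A strictly increasing partial map is determined by its domain and range, so there are at most $4^N$ such maps. If such a map has no fixed point, the edges $\{i,\pi(i)\}$ form a forest. If its domain also has at least $N/16$ points, it preserves all their heights with probability at most $A^{-N/16}=5^{-N}$. We can therefore fix heights for which no such map preserves all heights.

For an admissible $\pi$,

$$\sum_{i\in G}(H_{\pi(i)}-H_i)\le\sum_{i\notin G}H_i\le N/16.$$

So $\pi$ changes the height of at most $N/16$ indices. By the choice of heights, it moves fewer than $N/16$ others. Hence it moves at most $N/8$ indices.

The pointwise minimum and maximum of two admissible maps are admissible. There are thus a least and a greatest admissible map, and all others lie between them. Let $G_0$ be the set of their common fixed points. Then $|G_0|\ge|G|-N/4\ge N/2$. □

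Choose $b=\zeta^{(m)}$, with $\zeta\in C_c^\infty(0,1/2)$, such that $\max b=1$ and $\{b>y\}$ is an interval or empty for every $y\ge1/(2A)$. To construct $b$, start with a unimodal bump of height one. Cancel its moments of order less than $m$ by a smooth function supported in $(R,2R)$, which can be taken of size $O(1/R)$. Take $R$ large and rescale the argument.

Let $N=\lceil\varepsilon^{-1/(\alpha+\beta)}\rceil$ and $a=c_0N^{-\alpha}$. For $\theta\in\{0,1\}^N$ put

$$f_\theta(x)=a\sum_{i=1}^N(H_i-\theta_i/2)\,b(Nx-i+1).$$

The wavelet coefficients of $f_\theta$ are bounded by $Ca2^{-j/2}\min\{1,(N2^{-j})^r\}$. Hence $f_\theta\in B^\alpha_{p,q}(M)$ if $c_0$ is small. Give the $\theta_i$ independent Bernoulli priors with mean $1/(64A)$.

*Reduction to independent observations.* For $t\in\mathbb R^N$ let $\Xi=\sum_it_i\zeta(\cdot-i+1)$. Its terms have disjoint supports, so

$$|\Xi^{(m)}|_{-\gamma}^2\le|\Xi|_0^2+|\Xi|_m^2=C\sum_it_i^2.$$

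By (5) and scaling, the linear map $S:\theta\mapsto\sqrt nK(f_\theta-f_0)$ has norm at most $Ca\sqrt nN^{-\beta}$. For small $c_0$ this is at most $\mu:=\frac14\sqrt{\log N}$.

Let $Z_i=\mu\theta_i+z_i$, with independent standard normal $z_i$. Add to $\mu^{-1}SZ$ an independent Gaussian noise with covariance $I-\mu^{-2}SS^*$. The result is $S\theta$ plus white noise, which is equivalent to (1). We may therefore assume that $\hat f$ is a randomized function of $Z$.

With probability tending to one, $\min_iZ_i\ge-2\sqrt{\log N}$. Every likelihood ratio $\exp(\mu Z_i-\mu^2/2)$ is then at least $N^{-2/3}$. On this event the $\theta_i$ are independent under the posterior, and each equals one with probability at least $cN^{-2/3}$. It follows that, uniformly over data-dependent sets $G_0$,

$$P\big(|G_0|\ge N/2\text{ and }\theta_i=0\text{ for all }i\in G_0\big)\to0.\tag{22}$$

*Use of faithfulness.* Call the cell $[(i-1)/N,i/N]$ *shown* if both of the following hold:

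- $\hat f>a(H_i-1/2)$ on a set of positive measure in its left half;
- $\hat f<a/2$ on a set of positive measure in its right half.

Let $G$ be the set of shown cells, and suppose that $\hat f=f_\theta\circ\tau$. For $i\in G$, pick a point of the first kind and let $\pi(i)$ be the cell containing its image under $\tau$.

Within each cell, $\{f_\theta>a/2\}$ is an interval. Between any two of the picked points, $\hat f$ drops below $a/2$. Hence $\pi$ is strictly increasing. Also

$$H_{\pi(i)}-\theta_{\pi(i)}/2>H_i-1/2.$$

So $\pi$ is admissible, and $\theta_i=0$ whenever $\pi(i)=i$. The set $G_0$ of Lemma 4 depends only on $G$. Thus (22) gives

$$P\big(|G|\ge N-N/(16A)\big)\le\eta+o(1).$$

With probability tending to one, $\sum_i\theta_i\le N/(32A)$. So with probability at least $1-\eta-o(1)$, at least $N/(32A)$ cells have $\theta_i=0$ and are not shown.

In such a cell, either the error is at least $a/4$ almost everywhere on the part where $b>1-1/(4A)$, or it is at least $a/2$ almost everywhere on the right half. Each such cell contributes at least $ca^2/N$ to the loss. The Bayes risk is therefore at least $ca^2\asymp\varepsilon^{2\alpha/(\alpha+\beta)}$. □

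### 7.4. Proof of Theorem 4

The next lemma is a duality between kernels and perturbations, of the kind used in optimal recovery (Donoho, 1994) and for shape-restricted confidence bands (Dümbgen, 2003).

**Lemma 5.** *We have $0<D<\infty$ and $D=\inf\{|v|_{-\gamma}:v\in\mathcal V,\ v(x)\ge1-x^2\text{ for all }x\}$.*

*Proof.* Write $\Pi(x)=1-x^2$. Clearly $D>0$. Take any $v_0\in\mathcal V$ equal to one on $[-1,1]$. Then $v_0(\cdot/R)\ge\Pi$ for large $R$, so the infimum is finite. For feasible $v$ and $\kappa\ge0$ we have $\langle\Pi,\kappa\rangle\le\langle v,\kappa\rangle\le|v|_{-\gamma}|\kappa|_\gamma$. Hence $D$ is at most the infimum.

For the converse, consider on $C_c^\infty$ the functional

$$\varphi\mapsto\inf\{D|\varphi+\kappa|_\gamma-\langle\Pi,\kappa\rangle:\ \kappa\in C_c^\infty,\ \kappa\ge0\}.$$

It is sublinear, and by (10) it lies between $-D|\varphi|_\gamma$ and $D|\varphi|_\gamma$. By the Hahn–Banach theorem it dominates a linear functional. That functional is a distribution $v_1$ with $|v_1|_{-\gamma}\le D$. Taking $\varphi=-\kappa$ shows that $v_1\ge\Pi$.

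Convolve $v_1$ with an even density in $C_c^\infty$ of small variance $\iota$. This gives $v_2\in H^1(\mathbb R)$ with $v_2\ge\Pi-\iota$ and $|v_2|_{-\gamma}\le D$.

We can approximate $v_2$ by members of $\mathcal V$ in the norm $|\cdot|_{-\gamma}+\|\cdot\|_{H^1}$. Indeed, first approximate it by a function whose Fourier transform is in $C_c^\infty(\mathbb R\setminus\{0\})$. That function is the $m$th derivative of a Schwartz function, which can be approximated in $H^{m+1}$ by members of $C_c^\infty$.

The $H^1$ norm dominates the supremum norm. We thus obtain $v_3\in\mathcal V$ with $v_3\ge\Pi-2\iota$ and $|v_3|_{-\gamma}\le D+\iota$. With $t^2=1-2\iota$, the function $t^{-2}v_3(t\,\cdot)$ is feasible. Let $\iota\to0$. □

Fix a small $\iota>0$ and a feasible $v$ with $|v|_{-\gamma}\le(1+\iota)D$. Suppose that $x_i$ is a maximum; minima are treated symmetrically. Put $\delta=(1-2\iota)\delta_i$ and

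$$f_i(x)=f(x)-c_i\delta^2v((x-x_i)/\delta),\qquad a_i=f(x_i)-(1-\iota)c_i\delta^2.$$

For large $n$ we have $f_i\in\mathcal C$ and

$$f_i\le a_i\ \text{ on }[x_{i-1},x_{i+1}],\qquad\sqrt n\,\|K(f_i-f)\|_{L_2(\mathbb R)}\le(1-\iota)\sqrt{2\lambda\log n}.\tag{23}$$

The first bound follows from Taylor's formula and $v\ge1-x^2$ within $O(\delta)$ of $x_i$, and from monotonicity elsewhere. The second follows from (5) and (11).

*Claim.* There are $d_0>0$ and disjoint intervals $V_k$ around the $x_k$, depending only on $f$, such that for large $n$

$$u\preceq f_i\ \text{ and }\ \|u-f\|\le d_0\quad\Longrightarrow\quad u\le a_i\text{ on }V_i.$$

To prove this, let $0<4d<\min_{1\le k\le N+1}|f(x_k)-f(x_{k-1})|$, and choose $V_k$ so that $|f-f(x_k)|\le d/2$ on $V_k$. If $d_0$ is small, there are $s_k\in V_k$ with $|u(s_k)-f(x_k)|\le d$.

Suppose that $u=f_i\circ\tau$ exceeds $a_i$ at a point of $V_i$, and take that point as $s_i$ instead. Put $t_k=\tau(s_k)$, $t_0=0$ and $t_{N+1}=1$. For large $n$, $\|f_i-f\|_\infty\le d$ and $a_i\ge f(x_i)-d$. Hence $f(t_k)\ge f(x_k)-2d$ at each maximum and $f(t_k)\le f(x_k)+2d$ at each minimum. The $N+1$ increments $f(t_k)-f(t_{k-1})$ are therefore nonzero and alternate in sign.

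The first $i$ of these increments occur in $[0,t_i]$, whereas $f$ has only $i-1$ monotone pieces on $[0,x_{i-1}]$. So $t_i>x_{i-1}$. Counting from the right gives $t_i<x_{i+1}$. By (23), $u(s_i)=f_i(t_i)\le a_i$. This contradiction proves the claim.

Let $F_i$ be the event that $\|\hat f-f\|\le d_0$ and $\operatorname{ess\,sup}_{V_i}\hat f>a_i$. By the claim and faithfulness, $P_{f_i}(F_i)\le n^{-\lambda}$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma and (23) give

$$P_f(F_i)\le\Phi\big(\Phi^{-1}(n^{-\lambda})+(1-\iota)\sqrt{2\lambda\log n}\big)\to0.$$

Outside $F_i$, either the loss exceeds $d_0^2$, or the loss on $V_i$ is at least

$$\int_{V_i}(f-a_i)_+^2=\Big(\frac{16}{15}+o(1)\Big)(1-\iota)^{5/2}c_i^2\delta^5.$$

Summing over $i$ and then letting $\iota\to0$ proves the first assertion.

For fixed $\eta$, use a single extreme and choose $\delta$ so that $\sqrt n\,c_i\delta^{\beta+2}|v|_{-\gamma}=1$. Then $P_f(F_i)\le\Phi(\Phi^{-1}(\eta)+1)<1$. Outside $F_i$ the loss is at least $c\delta^5\asymp n^{-5/(5+2\gamma)}$. □

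### 7.5. Proof of Theorem 5

*Faithfulness.* Condition on $Y'$. By (4), (13) and the union bound, with probability at least $1-n^{-\lambda}/2$,

$$e_i(\langle f,\kappa_{n,i}\rangle-y_i)\ge0,\qquad1\le i\le\hat N.$$

There are then points $t_i$ in the support of $\kappa_{n,i}$ with $e_i(f(t_i)-y_i)\ge0$. If the checks in Step 3 succeed, these points increase with $i$. Lemma 1, with $t_{\hat N+1}=\max(1,t_{\hat N})$, shows that $u\preceq f$ for every $u\in\mathcal U$. Together with Theorem 1, this proves that $\hat f_n^\sharp$ is $n^{-\lambda}$-faithful.

*Rates.* By construction, $\|\hat f_n^\sharp-\tilde f\|\le\|\hat f_n-\tilde f\|$. So (20) and (21) hold for $\hat f_n^\sharp$, and the bound of Theorem 2 follows.

*The constant.* Let $f$ be as in the theorem. We may assume that $f\in B^\alpha_{\infty,\infty}(M)$ with $\alpha_*<\alpha<r$. Since $\alpha_*>5/2$, we have $|d_{j,k}|\le C2^{-3j}$, and $f''$ is Hölder continuous of order $1/2$.

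Define $h_1$ by $h_1^{3+\gamma}=n^{-1/2}\log n$. Apply (14) to $Y'$, using the noise bound for $2^j\le1/h_1$ and the coefficient bound for the other levels. With probability tending to one,

$$\|\check f'-f'\|_\infty\le Ch_1^{3/2},\qquad\|\check f''-f''\|_\infty\le Ch_1^{1/2}.$$

Here $h_1^{3/2}=o(\delta_i)$, because $3/(6+2\gamma)>2/(5+2\gamma)$.

On this event, for large $n$, Step 1 selects exactly one point in a small fixed neighborhood of each $x_i$, at distance $o(\delta_i)$ from $x_i$. It selects no other point. Indeed, any selected $x$ has $|f'(x)|\le Ch_1^{3/2}$, and $|f''|\ge1/(4\log n)$ within distance $c/\log^2n$ of $x$. So $f'$ changes sign within that distance, which it does only at the $x_i$.

Thus $\hat N=N$, $\hat\delta_i=(1+o(1))\delta_i$ and $e_i=-\operatorname{sgn}f''(x_i)$. Taylor's formula, with remainder $O((\delta_i\log n)^{5/2})$, gives

$$e_i\big(f(x_i)-\langle f,\kappa_{n,i}\rangle\big)=c_i\delta_i^2\Big(\int x^2\kappa_n+o(1)\Big).$$

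We have $|\kappa_{n,i}|_\gamma=\hat\delta_i^{-\beta}|\kappa_n|_\gamma$. By (11), the margin in (13) has size $(1+o(1))c_i\delta_i^2D|\kappa_n|_\gamma$. The conditional standard deviation of $X''(\kappa_{n,i})$ is $O(\delta_i^2/\sqrt{\log n})$. It follows from (12) that

$$y_i=f(x_i)-e_ic_i\delta_i^2(1+o_P(1)).$$

In particular, the checks in Step 3 succeed with probability tending to one.

Let $u$ be $f$ with its $i$th extreme cut off at level $y_i$, for each $i$. The flat piece is an interval with endpoints $x_i\pm\delta_i(1+o_P(1))$. With probability tending to one it contains $\hat x_i$ for each $i$, and then $u\in\mathcal U$. Moreover $\|u-f\|^2=(1+o_P(1))R_n(f)$. On this event Step 4 gives

$$\|\hat f_n^\sharp-f\|\le\|u-\tilde f\|+\|\tilde f-f\|\le\|u-f\|+2\|\tilde f-f\|.$$

Since $\alpha>\alpha_*$, (20) shows that $\|\tilde f-f\|^2=o(R_n(f))$ on $\Omega$. Hence $\|\hat f_n^\sharp-f\|^2/R_n(f)\le1+o_P(1)$. This ratio is bounded on $\Omega$ by (20), and $\Omega^c$ contributes $o(1)$ to its expectation by (21). Its expectation is therefore at most $1+o(1)$. Theorem 4 gives the reverse inequality. □

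## References

Abramovich, F., Silverman, B.W., 1998. Wavelet decomposition approaches to statistical inverse problems. Biometrika 85, 115–129.

Bauer, U., Munk, A., Sieling, H., Wardetzky, M., 2017. Persistence barcodes versus Kolmogorov signatures: detecting modes of one-dimensional signals. Found. Comput. Math. 17, 1–33.

Cai, T.T., 2002. On adaptive wavelet estimation of a derivative and other related linear inverse problems. J. Statist. Plann. Inference 108, 329–349.

Davies, P.L., Kovac, A., 2001. Local extremes, runs, strings and multiresolution. Ann. Statist. 29, 1–65.

Davies, P.L., Kovac, A., Meise, M., 2009. Nonparametric regression, confidence regions and regularization. Ann. Statist. 37, 2597–2625.

Donoho, D.L., 1988. One-sided inference about functionals of a density. Ann. Statist. 16, 1390–1420.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270.

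Donoho, D.L., 1995a. Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. Appl. Comput. Harmon. Anal. 2, 101–126.

Donoho, D.L., 1995b. De-noising by soft-thresholding. IEEE Trans. Inform. Theory 41, 613–627.

Dümbgen, L., 2003. Optimal confidence bands for shape-restricted curves. Bernoulli 9, 423–449.

Dümbgen, L., Spokoiny, V.G., 2001. Multiscale testing of qualitative hypotheses. Ann. Statist. 29, 124–152.

Frick, K., Munk, A., Sieling, H., 2014. Multiscale change point inference. J. Roy. Statist. Soc. Ser. B 76, 495–580.

Gasser, T., Müller, H.-G., Köhler, W., Molinari, L., Prader, A., 1984. Nonparametric regression analysis of growth curves. Ann. Statist. 12, 210–229.

Ghisi, M., Gobbino, M., 2013. Higher order Glaeser inequalities and optimal regularity of roots of real functions. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 12, 1001–1021.

Haeupler, B., Shahrasbi, A., 2017. Synchronization strings: codes for insertions and deletions approaching the Singleton bound. In: Proc. 49th ACM Symposium on Theory of Computing, pp. 33–46.

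Johnstone, I.M., Paul, D., 2014. Adaptation in some linear inverse problems. Stat 3, 187–199.

Krasnosel'skii, M.A., Pokrovskii, A.V., 1989. Systems with Hysteresis. Springer, Berlin.

Li, H., Guo, Q., Munk, A., 2019. Multiscale change-point segmentation: beyond step functions. Electron. J. Statist. 13, 3254–3296.

Meyer, Y., 1992. Wavelets and Operators. Cambridge University Press, Cambridge.

Samko, S.G., Kilbas, A.A., Marichev, O.I., 1993. Fractional Integrals and Derivatives. Gordon and Breach, Yverdon.

Schmidt-Hieber, J., Munk, A., Dümbgen, L., 2013. Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features. Ann. Statist. 41, 1299–1328.

Triebel, H., 1992. Theory of Function Spaces II. Birkhäuser, Basel.
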